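\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Limits of Defection-Free Collaboration\\ among Three or More Competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Werner, Karimireddy and Jordan showed that two competing firms can train together, with neither ever losing revenue, until they reach the Nash bargaining solution. Their algorithm needs the best attainable model quality in advance, and they state that their results extend to more firms. We examine both points in their market, where consumer types are uniform and qualities never degrade. We consider deterministic first-order algorithms that put their best model on sale as training proceeds. We first show that two firms do not need the advance knowledge. We next show that with $n\ge3$ firms, every such defection-free algorithm that lacks it attains, on some smooth convex loss, at most $1/8$ of the optimal Nash product, however long it runs. This fraction decays as $O(0.216^n)$. Finally, for all sufficiently large $n$, an exponential loss remains even with the advance knowledge, from a start that lies strictly below the bargaining solution. The convergence guarantee therefore does not extend to arbitrary oligopolies.
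\end{abstract}

\section{Introduction}
A firm that trains a model together with its rivals has reason to leave as soon as its revenue falls. Werner, Karimireddy and Jordan \cite{wkj} call a scheme \emph{defection-free} if this never happens. They give such a scheme for a vertically differentiated duopoly. It converges to the Nash bargaining solution unless the weaker firm starts above its bargaining quality.

Two improvements suggest themselves. One is to allow more firms, which \cite[Section~2]{wkj} asserts without proof can be done. The other concerns information. The scheme steers toward a target computed from the best quality that training can ever reach. We call this number the \emph{ceiling}, and it is rarely known before training ends. In this paper we prove limits on both improvements. The limits arise because quality and revenue, once granted, cannot be taken back, so additional rounds do not remove them.

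\paragraph{Motivating Example.} Three companies sell translation models. Two are nearly tied at the top and the third is far behind. If joint training can add only a sliver of quality, the third company earns an appreciable share of the surplus only when its model is brought very close to the other two. If training can add much more, the best agreement leaves the third company further back, which softens price competition. The companies learn which case they are in only after the sliver has been used. By then they have either promoted the third company irreversibly or lost the chance to do so within the sliver.

\paragraph{Our Contributions.} We keep the market of \cite{wkj} and its assumption that qualities never degrade. Our algorithms are deterministic, first-order and \emph{prompt}, meaning that they do not hold improved models back from the market (Section~\ref{sec:schemes}). Losses are smooth and convex, with no bound on the dimension.
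\begin{enumerate}
\item For two firms, we give a defection-free algorithm that is not told the ceiling. From every start it converges at rate $O(1/T)$ to the Nash bargaining solution among agreements that degrade no model (Theorem~\ref{thm:two}).
\item For every $n\ge3$, we show that this is impossible. In the worst case, a defection-free algorithm that is not told the ceiling attains at most a fraction $\min\{\frac18(0.71)^{n-3},\,25(0.216)^{n-5}\}$ of the optimal Nash product (Theorem~\ref{thm:unknown}).
\item For all sufficiently large $n$, we show that knowing the ceiling is not enough. From a start strictly below the bargaining solution, every defection-free algorithm attains only a fraction $e^{-\Omega(n)}$ on some loss (Theorem~\ref{thm:known} and Corollary~\ref{cor:known}). This refutes the $n$-firm version of the convergence result of \cite{wkj}.
\end{enumerate}

\subsection{Related Work}
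The closest work is \cite{wkj}, from which we take the model, the duopoly formulas and the step size that keeps a follower from overshooting. Defections by clients who do not compete are studied in \cite{han}. Sharing between competitors is studied in \cite{wu,tsoy,colin}, with Nash bargaining used in \cite{tsoy}. These works ask which agreements firms would accept, whereas we ask which agreements a training process can reach. We know of no earlier lower bound for defection-free training among three or more competitors. The market itself is classical \cite{mussa,shaked,choi}. Its $n$-firm equilibrium and the ranking of profits by quality are familiar (see, e.g., \cite{jing,gmt}), and we derive the forms that we need.

The Nash solution \cite{nash} is known not to be monotone in the feasible set \cite{ks}. Bargaining over growing sets is axiomatized in \cite{oneill}. Closest in spirit to Theorem~\ref{thm:unknown} is \cite{rach}, which considers interim agreements when the feasible set may be either of two nested sets. These results range over abstract utility sets, so they do not decide what happens in a given market. Indeed, Theorem~\ref{thm:two} shows that there is no obstruction in the duopoly. Lower bounds for online Nash welfare \cite{banerjee} let an adversary choose the valuations, while our revenue functions are fixed and known. Our hard losses use the resisting oracle of \cite{ny}, smoothed as in \cite{gn}.

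\section{Learning Firms in an Oligopoly}
There are $n\ge2$ firms. Each holds a model and sets a price for it, and each consumer buys at most one model.

\subsection{Model}\label{sec:model}
\subsubsection{Notation and assumptions}
\begin{enumerate}
\item Consumer types $\theta$ are uniform on $[0,1]$. Type $\theta$ gets $\theta q_i-p_i$ from firm $i$, whose quality is $q_i$ and whose price is $p_i\ge0$. Buying nothing gives $0$, and we set $q_0=p_0=0$.
\item A \emph{profile} is a vector $q$ with $0<q_1<\dots<q_n$. Firm $n$ is the \emph{leader}. The gaps are $d_i=q_i-q_{i-1}$, and we set $1/d_{n+1}=0$. Inequalities between vectors are coordinatewise.
\item The revenue $U_i(q)$ is price times demand in the pure price equilibrium. As in \cite{wkj}, firms of equal quality earn nothing.
\end{enumerate}

\subsubsection{Equilibrium quantities}
The first lemma computes prices from the gaps.

\begin{lemma}[Equilibrium prices and revenues]\label{lem:eq}
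Every profile has a unique pure price equilibrium. With $r_i=p_{i-1}/p_i$ and $c_i=(2-r_i)/d_i$, it is given by $c_1=2/d_1$, $p_n=1/c_n$ and
\begin{equation}\label{eq:rec}
r_i=\frac1{2+c_{i-1}d_i},\qquad c_i=\frac3{2d_i}+\frac1{2(d_i+2/c_{i-1})}\qquad(2\le i\le n).
\end{equation}
The revenues $U_i=p_i^2(1/d_i+1/d_{i+1})$ are homogeneous of degree one in $q$, and $0<U_i\le p_i\le d_i$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

We next give coordinates in which revenues factor. Define
\[
E_i=\frac{p_{i-1}p_i}{d_i}\quad(1\le i\le n),\qquad E_{n+1}=p_n,\qquad g(r)=\frac{r(1-2r)}{2-r}.
\]
Let $s_*=2-\sqrt3$ and $\gamma=s_*^2=7-4\sqrt3$. Since $\gamma-g(r)=2(r-s_*)^2/(2-r)$, the maximum of $g$ on $[0,\frac12]$ is $\gamma$, attained only at $s_*$.

\begin{lemma}[Product formulas]\label{lem:prod}
We have $U_i=(E_i+E_{i+1})/2$ and $E_i\le E_{i+1}/3$. In particular, $U_1<\dots<U_n$.
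\begin{enumerate}
\item For $1\le k\le n$,
\begin{equation}\label{eq:r}
E_k=\frac{d_n}{2-r_n}\cdot\frac{r_k}{2-r_k}\prod_{i=k+1}^ng(r_i).
\end{equation}
Every choice of $d_n>0$ and $r_2,\dots,r_n\in(0,\frac12)$ arises from a profile.
\item Let $b\in\{0,q_1\}$. Put $s_{n+1}=p_n/(q_n-b)$, and put $s_k=r_k(q_k-b)/(q_{k-1}-b)$ for those $k\le n$ with $q_{k-1}>b$. For such $k$,
\begin{equation}\label{eq:s}
E_k=(q_n-b)\,s_{n+1}(1-2s_{n+1})\cdot\frac{s_k}{2-s_k}\prod_{i=k+1}^ng(s_i).
\end{equation}
If $b=q_1$, then $s_3\le\frac23$ and $s_4,\dots,s_{n+1}\in(0,\frac12)$. If $b=0$, then $s_2=\frac12$ and $s_3,\dots,s_{n+1}\in(0,\frac12)$, and every such choice, with any $q_n>0$, arises from a profile.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

The last item of the next proposition says that followers can advance only at a bounded multiple of the leader's speed.

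\begin{prop}[Effect of qualities on revenues]\label{prop:mono}\leavevmode
\begin{enumerate}
\item $\partial U_i/\partial q_j<0$ whenever $j<i$.
\item Adding the same positive constant to all qualities raises all revenues.
\item For every $a>0$ there is $M\ge1$ with the following property. If $q\le q'$ are profiles with qualities at most $1$, revenues at least $a$, and $U_n(q)\le U_n(q')$, then $q_j'-q_j\le M(q_n'-q_n)$ for all $j$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

\section{Prompt Collaboration Schemes}\label{sec:schemes}
We now specify the algorithms that our bounds cover.

\paragraph{Sharing protocol.} The firms share a loss $f\ge0$ on a Hilbert space $\mathcal X$, the average of their local losses. It is convex and $L$-smooth and has a minimizer $x^*$. A model $x$ has quality $\varphi(x)=1-f(x)$, and the ceiling is $Q=\varphi(x^*)$. An algorithm is given $L$ and arbitrary initial models $x_1^0,\dots,x_n^0$, already evaluated, whose qualities form a profile $q^0$. In each round it evaluates $f$ and $\nabla f$ at finitely many points, chosen adaptively and deterministically. It then assigns an evaluated model to each firm. In our lower bounds $\mathcal X$ is infinite-dimensional and every local loss equals $f$, so the local losses reveal nothing further.

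\subsection{Notation and assumptions}
\begin{enumerate}
\item The qualities after round $t$ are $q^t$, and $(q^t)_{t\ge0}$ is the \emph{run}. A run is \emph{defection-free} if no firm's quality or revenue ever falls from one round to the next. An algorithm is defection-free if all its runs are.
\item An evaluation is a \emph{record} if its quality exceeds that of all earlier ones. An algorithm is \emph{prompt} if every round contains at most $n$ records and ends with some firm holding the best model evaluated so far.
\item An algorithm is \emph{ceiling-free} if it is not told $Q$.
\item A run is \emph{$\delta$-gradual} if the best quality on the market rises by at most $\delta$ per round.
\end{enumerate}
The scheme of \cite{wkj}, in which the leader takes one gradient step per round and the follower stays behind it, is prompt. Promptness also allows any number of evaluations that set no record. Some condition of this kind is needed, because a coordinator who trains in secret and releases all models at once faces no intermediate revenue constraint.

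We relabel the firms by quality in every round. Ties cannot occur in a defection-free run, because initial revenues are positive. Revenue increases with rank and sorting preserves coordinatewise inequalities, so the relabeled run is again defection-free.

\subsection{Gradual collaboration}\label{sec:gradual}
A prompt algorithm can be forced to move in small steps, and it cannot detect the ceiling until it is almost there.

\begin{lemma}[Hard losses]\label{lem:oracle}
Fix a profile $q^0$, a number $\delta>0$ and $Q\in[q_n^0+\delta,1]$. Let $L=2n/\delta$, and let $x_i^0=q_i^0v_0$ for a unit vector $v_0$. For every prompt algorithm there is a loss with start $q^0$ and ceiling $Q$ on which its run $(q^t)$ is $\delta$-gradual.

If the algorithm is also ceiling-free, then for each $Q'\in[q_n^0+\delta,Q]$ there is a loss with ceiling $Q'$ on which it produces the same $q^t$ for every $t$ with $q_n^t\le Q'-\delta$.
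\end{lemma}
\begin{proof}See Appendix~\ref{app:gradual}.\end{proof}

Small steps matter as soon as there are three firms. While the middle firm climbs, the revenue of the lowest firm can rise above the level that the final agreement gives it. That temporary gain cannot be withdrawn.

\begin{prop}[An unreachable efficient agreement]\label{prop:three}
Let $n=3$ and $Q=1$. There are a start $q^0$, a Pareto-efficient profile $q^e\ge q^0$ with $U(q^e)>U(q^0)$, and $\delta>0$ such that no $\delta$-gradual defection-free run converges to $q^e$.
\end{prop}
\begin{proof}See Appendix~\ref{app:gradual}.\end{proof}

In the next section we show that, with many firms, the same effect blocks the Nash bargaining solution itself.

\section{Limits of Defection-Free Collaborative Learning}
\subsection{Nash bargaining}
A profile is \emph{feasible} for the ceiling $Q>q_n^0$ if $q_n\le Q$, $q\ge q^0$ and $U(q)\ge U(q^0)$. Its \emph{Nash product} is
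\[
N(q)=\prod_{i=1}^n\bigl(U_i(q)-U_i(q^0)\bigr).
\]
A Nash bargaining solution is a feasible maximizer of $N$, and $N^*(Q)$ is its value. One exists because $d_i\ge U_i$ makes the feasible set compact. In \cite{wkj} the constraint $q\ge q^0$ is omitted, and convergence is proved when the maximizer satisfies it anyway. The two definitions then agree.

Along a defection-free run, $N$ is nondecreasing. Relabeling the firms by quality cannot lower it, because
\[
(u-a)(u'-a')-(u'-a)(u-a')=(u'-u)(a'-a).
\]
Our bounds therefore also cover runs in which firms overtake one another.

\subsection{Theory and analysis}\label{sec:theory}
We begin with two firms. Here the solutions for different ceilings lie on a single defection-free curve.

\begin{lemma}[Monotonicity of the duopoly solution]\label{lem:duo}
Let $n=2$. For each ceiling $y>q_2^0$ the Nash bargaining solution is unique and has the form $(\ell(y),y)$, where $\ell(y)=q_1^0$ or $\ell(y)<\frac47y$. The function $\ell$ is nondecreasing, and $V(y)=U_2(\ell(y),y)$ is strictly increasing.
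\end{lemma}
\begin{proof}See Appendix~\ref{app:theory}.\end{proof}

The functions $\ell$ and $V$ depend only on $q^0$. Algorithm~\ref{alg} treats the leader's current quality as if it were the ceiling. The leader's guaranteed progress in the next round supplies a tolerance for the follower's update.

\begin{algorithm}[h]
\caption{Ceiling-Free Collaboration for Two Firms}\label{alg}
\begin{algorithmic}[1]
\State $x_1\gets x_1^0$, \ $x_2\gets x_2^0$
\For{$t=1,2,\dots$}
\State $x_2\gets x_2-\frac1{2L}\nabla f(x_2)$
\State $y_t\gets\varphi(x_2)$, \ $y_t^+\gets y_t+\frac3{8L}\|\nabla f(x_2)\|^2$
\While{$U_2(\varphi(x_1),y_t)>V(y_t^+)$}
\State $\alpha\gets\min\{1/L,\ (\ell(y_t)-\varphi(x_1))/\|\nabla f(x_1)\|^2\}$
\State $x_1\gets x_1-\alpha\nabla f(x_1)$
\EndWhile
\State Assign $x_1$ to firm 1 and $x_2$ to firm 2.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Two firms do not need the ceiling]\label{thm:two}
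Let $n=2$ and $Q>q_2^0$, and let $q^*$ be the Nash bargaining solution. Algorithm~\ref{alg} is prompt, ceiling-free and defection-free, and for $T\ge1$,
\[
0\le q_i^*-q_i^T\le\frac{4L\|x_2^0-x^*\|^2}{T}\qquad(i=1,2).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:theory}.\end{proof}

With more firms, suppose that the top two start almost tied. The bargaining solution may spend all the remaining quality on the top gap and place the other firms below it. An algorithm that has already promoted the lowest firm must fit \emph{all} the gaps between firms into that same room. To measure the cost, let $P(q)=\prod_iU_i(q)$ and define
\[
A_n=\sup_q\frac{P(q)}{(q_n-q_1)^n},\qquad B_n=\sup_q\frac{P(q)}{(q_n-q_{n-1})^n},\qquad
\beta_n=\min\Bigl\{\tfrac18(0.71)^{n-3},\ 25(0.216)^{n-5}\Bigr\}.
\]
Both suprema range over all profiles. They lie in $(0,1]$ because $U_i\le U_n\le d_n$.

\begin{prop}[Cost of crowding]\label{prop:crowd}
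For every $n\ge3$, $A_n<\beta_nB_n$.
\end{prop}
\begin{proof}See Appendix~\ref{app:theory}.\end{proof}

Our first lower bound shows that a ceiling-free algorithm cannot avoid this cost.

\begin{theorem}[Lower bound with an unknown ceiling]\label{thm:unknown}
For every $n\ge3$ there are a start $q^0$, a constant $L$ and ceilings $Q_2>Q_1>q_n^0$ with the following property. For every deterministic, prompt, ceiling-free, defection-free algorithm there is a convex $L$-smooth loss, with start $q^0$ and ceiling $Q\in\{Q_1,Q_2\}$, on which
\[
N(q^t)\le\beta_nN^*(Q)\qquad\text{for all }t.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:theory}.\end{proof}

In terms of the geometric mean of the firms' gains, three firms lose at least one half of the bargaining value. Sufficiently many firms lose more than three quarters.

Our second lower bound does not rely on missing information. It constrains every gradual run, however the run is chosen.

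\begin{theorem}[Lower bound with a known ceiling]\label{thm:known}
There are constants $\tau>0$ and $n_0$ such that, for every $n\ge n_0$ and $Q=1$, some start $q^0$ has both of the following properties.
\begin{enumerate}
\item Every maximizer $q^*$ of $N$ subject only to $q_n\le1$ and $U(q)\ge U(q^0)$ satisfies $q^*>q^0$.
\item Every $\frac1{200}$-gradual defection-free run satisfies $N(q^t)\le e^{-\tau n}N^*(1)$ for all $t$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:theory}.\end{proof}

\begin{cor}\label{cor:known}
For $n\ge n_0$ and this start, every deterministic, prompt, defection-free algorithm, even one told that $Q=1$, satisfies $N(q^t)\le e^{-\tau n}N^*(1)$ for all $t$ on some convex $400n$-smooth loss with ceiling $1$.
\end{cor}
\begin{proof}
The start has $q_n^0=0.9$. Apply Lemma~\ref{lem:oracle} with $\delta=1/200$.
\end{proof}

Property~1 gives the $n$-firm form of the hypothesis of \cite[Proposition~5]{wkj}, which concludes that suitable learning rates lead to $q^*$. On any $1$-Lipschitz loss with $L=200$, a gradient step of size at most $1/L$ gains at most $1/200$. So if the leader takes one such step per round, no learning rates and no rule for updating the firms behind it give defection-free convergence from this start.

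We obtain $n_0$ and $\tau$ by a continuity argument with narrow margins, and we have not computed them. We do not know the least $n$ at which the Nash bargaining solution can be unreachable with a known ceiling. We also do not claim that $\beta_n$ is optimal, and Theorem~\ref{thm:unknown} does not cover randomized algorithms.

\appendix
\section{Proofs}
\subsection{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
Firm $i$'s demand is the positive part of
\[
\min\Bigl\{1,\ \min_{j>i}\frac{p_j-p_i}{q_j-q_i}\Bigr\}-\max_{0\le j<i}\frac{p_i-p_j}{q_i-q_j}.
\]
If all firms above $i$ charge positive prices, this is positive for small $p_i>0$. By downward induction, every firm has positive price and demand in any equilibrium. The thresholds $\theta_i=(p_i-p_{i-1})/d_i$ then satisfy $0<\theta_1<\dots<\theta_n<\theta_{n+1}:=1$, firm $i$'s demand is $\theta_{i+1}-\theta_i$, and the first-order conditions are
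\begin{equation}\label{eq:foc}
\theta_{i+1}-\theta_i=p_i(1/d_i+1/d_{i+1}).
\end{equation}
These say that $(1/r_{i+1}-2)/d_{i+1}=c_i$ for $i<n$ and that $p_nc_n=1$. Their unique positive solution is the stated one.

Conversely, this solution has increasing thresholds by \eqref{eq:foc}, so each price is a stationary point of its firm's revenue. Demand is concave in $p_i$ on the interval where it is positive, so revenue is log-concave there and each price is a best response. The remaining claims follow from \eqref{eq:rec}, \eqref{eq:foc} and the fact that demands are at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
After multiplication by $p_i$, condition \eqref{eq:foc} becomes
\begin{equation}\label{eq:E}
E_i+E_{i+1}=2p_i^2(1/d_i+1/d_{i+1}),
\end{equation}
and the right side is $2U_i$. Set $r_{n+1}=0$. For $i\ge2$ the right side also equals $2E_i/r_i+2r_{i+1}E_{i+1}$. Hence
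\[
\frac{E_i}{E_{i+1}}=\frac{r_i(1-2r_{i+1})}{2-r_i}\le\frac13,
\]
which holds for $i=1$ as well. With $E_{n+1}=d_n/(2-r_n)$ this gives \eqref{eq:r}. Prescribed ratios are realized by setting $r_1=0$ and
\begin{equation}\label{eq:gap}
d_i=d_{i+1}\,\frac{r_{i+1}(2-r_i)}{1-2r_{i+1}}\qquad(i<n),
\end{equation}
which is a rearrangement of \eqref{eq:rec}.

For the second part, direct substitution gives, for any positive prices,
\[
\frac{E_i}{s_i}=p_i^2\Bigl(\frac1{d_i}-\frac1{q_i-b}\Bigr),\qquad
s_{i+1}E_{i+1}=p_i^2\Bigl(\frac1{d_{i+1}}+\frac1{q_i-b}\Bigr).
\]
Let $m\in\{1,2\}$ be the first index with $q_m>b$, so that $q_m-b=d_m$. At $i=m$, condition \eqref{eq:E} is equivalent to $s_{m+1}=(1+E_m/E_{m+1})/2$. This equals $\frac12$ if $m=1$ and is at most $\frac23$ if $m=2$. At $i>m$, it is equivalent to
\[
(2/s_i-1)E_i=(1-2s_{i+1})E_{i+1}.
\]
By induction all later $s_i$ are below $\frac12$. Since $E_{n+1}=(q_n-b)s_{n+1}$, we obtain \eqref{eq:s}.

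Finally, let $b=0$ and $s_2=\frac12$, and prescribe $q_n,s_3,\dots,s_{n+1}$. Define $E_2,\dots,E_n$ by \eqref{eq:s}, and set
\begin{equation}\label{eq:build}
\pi_k=\prod_{i=k+1}^{n+1}s_i,\qquad \frac1{q_{k-1}}=\frac1{q_k}+\frac{\pi_{k-1}\pi_k}{E_k}\quad(2\le k\le n),\qquad p_k=\pi_kq_k.
\end{equation}
These qualities and prices have the prescribed $E_k$ and $s_k$. By the equivalences above they satisfy \eqref{eq:E}, so the prices are the equilibrium. The relations \eqref{eq:build} also hold for every profile, by the definitions of $E_k$ and $s_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
For item 1, we have $p_i=r_{i+1}\cdots r_n/c_n$. By \eqref{eq:rec}, this depends on $q_1,\dots,q_{i-1}$ only through $c_i$, and each factor decreases in $c_i$. Keeping only the first factor (which is $1/c_n$ if $i=n$) and using $c_i\le2/d_i$ gives
\begin{equation}\label{eq:elas}
\frac{\partial\log p_i}{\partial c_i}\le-\frac1{c_i+2/d_{i+1}}\le-\frac1{2(1/d_i+1/d_{i+1})}.
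\end{equation}
Now raise $q_j$. Put $u=d_j/(d_j+2/c_{j-1})$, with $u=1$ if $j=1$. Since $0<u\le1$, \eqref{eq:rec} gives
\[
\frac{\partial(1/c_j)}{\partial q_j}=\frac{2(3+u^2)}{(3+u)^2}\le\frac23,
\qquad\text{and hence}\qquad
\frac{\partial c_{j+1}}{\partial q_j}\ge\Bigl(\frac32-\frac16\Bigr)\frac1{d_{j+1}^2}=\frac4{3d_{j+1}^2}.
\]
If $i>j+1$, then $c_i$ has positive derivative while $d_i$ and $d_{i+1}$ are fixed, so $U_i$ has negative derivative. If $i=j+1$, then \eqref{eq:elas} gives
\[
\frac{\partial\log U_i}{\partial q_j}\le\frac{(1-4/3)\,d_i^{-2}}{1/d_i+1/d_{i+1}}<0.
\]

For item 2, a common shift raises $d_1$ and fixes the other gaps. It lowers every $c_i$, so it raises every price and therefore $E_2,\dots,E_{n+1}$.

For item 3, both profiles lie in the compact convex set where $q_n\le1$ and all $d_i\ge a$. On this set $\partial U_n/\partial q_n$ is bounded above, and the other partial derivatives of $U_n$ are bounded above by a negative constant. Integrating from $q$ to $q'$ proves the claim.
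\end{proof}

\subsection{Proofs for Section~\ref{sec:gradual}}\label{app:gradual}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $\lambda=1/L$. For a minimum $\Phi$ of finitely many $1$-Lipschitz affine functions, define
\[
S\Phi(x)=\max_y\bigl\{\Phi(y)-\|y-x\|^2/(2\lambda)\bigr\}.
\]
We use the following standard facts about the Moreau envelope \cite{bc}. The function $S\Phi$ is concave and $L$-smooth, has the same supremum as $\Phi$, and satisfies $\Phi\le S\Phi\le\Phi+\lambda/2$. If $y$ is the maximizer at $x$, then $\nabla S\Phi(x)=(y-x)/\lambda$, and this is a convex combination of the gradients of the affine pieces. In particular, $\Phi(y)\le S\Phi(x)+\lambda/2$. This has the following consequence.
\begin{quote}
$(*)$ Suppose that $m\ge S\Phi(x)+\lambda/2$, that $\|v\|\le1$, and that $v$ is orthogonal to $x$ and to the gradients of all pieces. Then adding the piece $m+\langle v,\cdot\rangle$ changes neither $S\Phi(x)$ nor $\nabla S\Phi(x)$.
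\end{quote}
Indeed, the new piece takes the value $m\ge\Phi(y)$ at $y$, so $y$ remains the maximizer.

We answer evaluations according to $f=1-S\Phi$, beginning with $\Phi=\min\{Q,\langle v_0,\cdot\rangle-\lambda/2\}$. The second piece alone has envelope $\langle v_0,\cdot\rangle$. So by $(*)$ with $v=0$, the initial qualities are $q^0$.

Suppose the algorithm evaluates $x$ when the best quality so far is $R$. If $S\Phi(x)\le R+\lambda$, we keep $\Phi$. Otherwise we first add the piece $R+\lambda+\langle v,\cdot\rangle$, where $v$ is a unit vector orthogonal to $x$, to all earlier points and to the gradients of all earlier pieces. By $(*)$ all earlier answers remain correct. The new quality at $x$ lies in $(R+\lambda/2,R+3\lambda/2]$.

Each added piece raises the record by more than $\lambda/2$, so only finitely many are added. The final loss is therefore consistent with the whole run. Its ceiling is $Q$, attained at twice the sum of $v_0$ and the added unit vectors. Each record exceeds the previous one by at most $3\lambda/2$, so a round gains at most $3n\lambda/2\le\delta$.

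For the last claim, add the constant piece $Q'$ to the final $\Phi$. By $(*)$ this changes no answer at a point of quality at most $Q'-\delta$. By promptness, every point evaluated through round $t$ has quality at most $q_n^t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
For three firms, Lemma~\ref{lem:eq} gives
\[
\frac1{p_2}=\frac3{d_3}+\frac3{d_2}+\frac1{q_2},\qquad U_1=\frac{q_1p_2^2}{4q_2d_2}.
\]
The revenue $U_2$ extends continuously to $0\le q_1\le q_2\le q_3\le1$, with value $0$ where $d_2d_3=0$. Elsewhere it strictly decreases in $q_1$. At $q_1=0$ it equals the duopoly revenue $q_2q_3(q_3-q_2)/(4q_3-q_2)^2$, so its unique maximizer is $(0,\frac47,1)$ \cite[Proposition~1]{wkj}.

For $w>0$, let $q^w$ maximize $U_1^wU_2U_3^w$ subject to $q_3\le1$. It is Pareto efficient. Since $U_1,U_3\le1$, we have $\liminf_{w\to0}U_2(q^w)\ge U_2(q)$ for every profile $q$ with $q_3\le1$. Thus $q^w\to(0,\frac47,1)$, and so $U_1(q^w)/q_1^w\to1/256$ and $U_3(q^w)\to7/48$. Fix $q^e=q^w$ with
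\[
q_1^e<10^{-4},\qquad q_2^e>\tfrac12,\qquad U_1(q^e)<q_1^e/250,\qquad U_3(q^e)>0.14.
\]
Take $q^0=(q_1^e,\,q_1^e+\eta,\,\frac12)$. As $\eta\to0$, its first two revenues tend to $0$ and its third tends to a limit below $1/8$. So $U(q^0)<U(q^e)$ for small $\eta$.

Let $\delta=0.01/M$, with $M$ from Proposition~\ref{prop:mono} for $a=U_1(q^0)$. A $\delta$-gradual defection-free run converging to $q^e$ keeps $q_1$ constant and has a round with $q_2\in[0.01,0.02]$. In that round $d_3\ge0.48$ and $d_2\ge0.99q_2$, so $q_2/p_2<4.2$. Hence $U_1>q_1^e/71>U_1(q^e)$, a contradiction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:theory}}\label{app:theory}

\begin{proof}[Proof of Lemma~\ref{lem:duo}]
Write a profile as $(x,y)$, and let $\rho=x/y$ and $\Delta_i=U_i-U_i(q^0)$. The duopoly derivatives are \cite{wkj}
\begin{equation}\label{eq:der}
\partial_xU_1=\frac{4-7\rho}{(4-\rho)^3},\quad
\partial_yU_1=\frac{\rho^2(2+\rho)}{(4-\rho)^3},\quad
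\partial_xU_2=-\frac{4(2+\rho)}{(4-\rho)^3},\quad
\partial_yU_2=\frac{4(4-3\rho+2\rho^2)}{(4-\rho)^3}.
\end{equation}
On $(0,1)$, the ratio $m(\rho)=-\partial_xU_1/\partial_xU_2$ is strictly decreasing, and $\sigma(\rho)=\partial_yU_1/\partial_yU_2$ is strictly increasing.

Both revenues increase in $y$. So a solution has the leader at the ceiling, and its follower lies in the set of $x\ge q_1^0$ where both gains are positive. This set is an interval containing $q_1^0$. On it, $\partial_xN$ has the sign of
\[
G(x,y)=m(\rho)\Delta_2-\Delta_1,
\]
which strictly decreases in $x$ while $\rho\le\frac47$ and is negative for $\rho\ge\frac47$. Hence $\ell(y)$ is unique and $G(\ell(y),y)\le0$. If $\ell(y)>q_1^0$, then equality holds and $\ell(y)<\frac47y$.

\emph{Monotonicity of $\ell$.} It suffices to treat $y$ with $x=\ell(y)>q_1^0$. Freeze $\rho=x/y$ and let $H=U_1-\sigma(\rho)U_2$. For fixed $q_1$, the function $H(q_1,\cdot)$ increases from $0$ on $(q_1,q_1/\rho]$ and decreases afterwards. By homogeneity,
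\[
H(q^0)\le H(q_1^0,q_1^0/\rho)=(q_1^0/x)\,H(x,y)<H(x,y).
\]
Thus $\sigma(\rho)<\Delta_1/\Delta_2=m(\rho)$, and $\sigma<m$ also holds at all smaller ratios. So as $y$ grows with $x$ fixed,
\[
\partial_yG=-(\rho/y)\,m'(\rho)\Delta_2+\bigl(m(\rho)-\sigma(\rho)\bigr)\partial_yU_2>0.
\]
For $y'>y$ we get $G(x,y')>0$, and therefore $\ell(y')>x$.

\emph{Monotonicity of $V$.} Suppose that $y'>y$ and $V(y')\le V(y)$, and let $\rho,\rho'$ be the quality ratios of the two solutions. Homogeneity and \eqref{eq:der} force $\rho'>\rho$. Hence $\ell(y')>q_1^0$ and $\rho'<\frac47$. It follows that $U_1$ is larger at the second solution and that $0<m(\rho')<m(\rho)$. Then $0=G(\ell(y'),y')<G(\ell(y),y)\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We use three standard facts about gradient steps of size $\alpha\le1/L$. A step gains between $(\alpha-L\alpha^2/2)\|\nabla f\|^2$ and $\alpha\|\nabla f\|^2$ in quality. It does not increase the distance to $x^*$. After $T$ steps of constant size from $x^0$, the error is at most $\|x^0-x^*\|^2/(2\alpha T)$.

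By smoothness, a leader step at most halves the gradient norm, so the leader's gradient never vanishes. Hence $y_t<y_t^+\le y_{t+1}$. The follower's steps never pass $\ell(y_t)$, and $\ell$ is nondecreasing, so $\varphi(x_1)\le\ell(y_t)$ throughout round $t$.

Since $V(y_t^+)>V(y_t)$, the loop condition keeps $\ell(y_t)-\varphi(x_1)$ bounded away from zero. Convexity gives $\|\nabla f(x_1)\|\ge(Q-\ell(y_t))/\|x_1^0-x^*\|$. Each pass therefore gains a fixed positive amount, and the loop terminates. Only the leader sets records, so the algorithm is prompt. It never uses $Q$.

At the end of round $t\ge1$,
\[
V(y_t)\le U_2(q^t)\le V(y_t^+)\le V(y_{t+1}).
\]
Also $U_2(q^0)\le V(y_1)$, so the leader never loses revenue. The follower gains from each leader step. It moves only below $\frac47y_t$, where its revenue increases in its own quality. The run is thus defection-free.

Finally, $Q-y_T\le L\|x_2^0-x^*\|^2/T$ and $q_1^T\le\ell(Q)=q_1^*$. By \eqref{eq:der}, $\partial_yU_2\le\frac12$ and $\partial_xU_2\le-\frac18$. Therefore
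\[
0\le V(Q)-U_2(q^T)\le\tfrac12(Q-y_T)-\tfrac18(q_1^*-q_1^T),
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crowd}]
By homogeneity, let $q$ be any profile with $q_n-q_1=1$. For each of the two bounds we construct a profile $q'$ with $d_n'=1$ and compare $P(q)$ with $P(q')\le B_n$.

\paragraph{First bound.} Put $z=3r_n/(2-r_n)\in(0,1)$ and $k=r_{n-1}/(2-r_{n-1})\in(0,\frac13)$. Let $w(z)=3+z+3k(1-z)$, which is increasing in $z$ and at most $4$. By Lemma~\ref{lem:prod},
\[
U_n=d_n(3+z)^2/36,\qquad U_{n-1}=d_nz\,w(z)/36,
\]
and each remaining revenue is $d_nz(1-z)$ times a function of $r_2,\dots,r_{n-1}$. Thus
\[
P(q)=K\,d_n^n\,z^{n-1}(1-z)^{n-2}(3+z)^2w(z),
\]
where $K$ depends only on $r_2,\dots,r_{n-1}$. By \eqref{eq:gap}, $d_{n-1}\ge d_nz/(1-z)$. As $d_{n-1}+d_n\le1$, we get $d_n\le1-z$. Since $z(1-z)^2\le\frac4{27}$,
\[
P(q)\le K\,(4/27)^{n-3}\,\psi(z)^2w(z),\qquad\text{where }\psi(z)=z(1-z)^2(3+z).
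\]
The derivative $\psi'(z)=(1-z)(3-7z-4z^2)$ is negative on $[\frac38,1)$, so $\psi\le\frac4{27}\cdot\frac{27}8=\frac12$. For $z>0.7$ we have $\psi(z)\le0.36$ and $w(z)\le\frac4{3.7}w(0.7)$. So $\psi(z)^2w(z)\le w(0.7)/4$ for all $z$.

Let $q'$ have $d_n'=1$, $z'=0.7$ and the same $r_2,\dots,r_{n-1}$. Then $P(q')=2.01243\,K\,(0.21)^{n-3}w(0.7)$. Consequently $A_n\le0.1243\,(0.71)^{n-3}B_n$. This proves the claim for $n\le5$, where the first term of $\beta_n$ is the smaller.

\paragraph{Second bound.} Let $n\ge6$, and let $s_i$ be the coordinates of $q$ for $b=q_1$. Define $q'$ by
\[
d_n'=1,\qquad r_n'=\tfrac27,\qquad r_i'=s_i\ \ (4\le i\le n-1),\qquad r_2'=r_3'=\tfrac14.
\]
We have $g(\frac27)/(2-\frac27)=\frac1{24}$. Comparing \eqref{eq:s} with \eqref{eq:r} gives
\[
E_k/E_k'=24\,s_{n+1}(1-2s_{n+1})\,g(s_n)\le3\gamma\qquad(4\le k\le n-1).
\]
For $k=3$ there is an extra factor $7s_3/(2-s_3)\le\frac72$, so $E_3\le\frac{21}2\gamma E_3'<E_3'$. Next, $E_2\le E_3/3$ and $E_2'=E_3'/14$, so $E_2\le5E_2'$. At the top, $E_n\le\frac1{24}<\frac7{72}=E_n'$ and $E_{n+1}<\frac12<\frac7{12}=E_{n+1}'$.

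Hence $U_k(q)/U_k(q')$ is at most $5$ for $k=1,2$, at most $3\gamma$ for $4\le k\le n-2$, and at most $1$ otherwise. So $A_n\le25(3\gamma)^{n-5}B_n$, and $3\gamma=21-12\sqrt3<0.216$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
We construct two ceilings and show that doing well for the lower one forces failure for the higher one.

\paragraph{Step 1: the instance.} By Proposition~\ref{prop:crowd} there are $\xi\in(0,1)$ and a profile $\bar q$ with top gap $1$ such that
\[
\beta_nP(\bar q)>\mu:=(1+\xi)^nA_n.
\]
Set $K=n/\mu+1$, $\epsilon_2=1/(4\bar q_n)$, $\epsilon_1=\xi\epsilon_2/K$ and $Q_j=\frac12+\epsilon_j$. For a small $\eta\in(0,\epsilon_1/2]$, the start is
\[
q_i^0=\frac i{4n}\quad(i\le n-2),\qquad q_{n-1}^0=\frac12,\qquad q_n^0=\frac12+\eta.
\]
All initial revenues are at most $\eta$. The profile with coordinates $\frac12+\epsilon_j(\bar q_i-\bar q_{n-1})$ lies above $q^0$ and has top quality $Q_j$. It is an upward shift of $\epsilon_j\bar q$, so by Proposition~\ref{prop:mono} its revenues are at least $\epsilon_jU(\bar q)$. We can therefore fix $\eta$ so small that
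\begin{equation}\label{eq:bench}
\beta_nN^*(Q_j)>\mu\epsilon_j^n\qquad(j=1,2).
\end{equation}
Take $M$ from Proposition~\ref{prop:mono} for $a=U_1(q^0)$, and put $\delta=\epsilon_1/(4M)$ and $L=2n/\delta$. None of these choices depends on the algorithm.

Given the algorithm, apply Lemma~\ref{lem:oracle} with $Q=Q_2$ and $Q'=Q_1$. Let $(q^t)$ be the $\delta$-gradual run for $Q_2$, and let $(\tilde q^t)$ be the run for $Q_1$. If $N(\tilde q^t)\le\mu\epsilon_1^n$ for all $t$, we are done by \eqref{eq:bench}. So assume that $N(\tilde q^T)>\mu\epsilon_1^n$ for some $T$, and hence for all large $T$.

\paragraph{Step 2: the lowest firm is promoted.} In $\tilde q^T$ the top gap is at most $\epsilon_1$, so all prices and revenues are at most $\epsilon_1$. For $2\le j\le n$ we have $U_1\le E_j\le\epsilon_1^2/d_j$. Thus
\[
\mu\epsilon_1^n<P(\tilde q^T)\le\epsilon_1^{n+1}/d_j,
\]
which gives $d_j<\epsilon_1/\mu$. Summing the gaps yields $\tilde q_1^T\ge\frac12-n\epsilon_1/\mu$.

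\paragraph{Step 3: the promotion also occurs in the other run.} We claim that $q_1^t\ge\frac12-K\epsilon_1$ for all large $t$. If $q_n^t\le Q_1-\delta$ for every $t$, the two runs coincide and Step~2 proves the claim. Otherwise, let $t$ be the last round with $q_n^t\le Q_1-\delta$. Then $q^t=\tilde q^t$, and $q_n^t>Q_1-2\delta$ because the run is gradual. Applying Proposition~\ref{prop:mono} to $\tilde q^t\le\tilde q^T$ for large $T$ gives
\[
q_1^t\ge\tilde q_1^T-2M\delta\ge\tfrac12-K\epsilon_1.
\]
Qualities never fall, so the claim follows.

For all large $t$ we now have $q_n^t-q_1^t\le\epsilon_2+K\epsilon_1=(1+\xi)\epsilon_2$. Therefore
\[
N(q^t)\le P(q^t)\le A_n(1+\xi)^n\epsilon_2^n=\mu\epsilon_2^n<\beta_nN^*(Q_2).
\]
Since $N$ is nondecreasing along the run, this holds for every $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
We first show that a large Nash product determines the top of the market. We then show that firm $n-2$ earns more on the way there than it does on arrival. Throughout, $n\ge5$, profiles have $q_n\le1$, and $s_i$ are the coordinates for $b=0$. Let $P^*$ be the maximum of $P$, which is attained because $P\le\min_id_i$.

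\paragraph{Step 1: near-optimal profiles.} Let $\omega=(q_n,s_{n-2},s_{n-1},s_n,s_{n+1})$ and $\hat\omega=(1,s_*,s_*,s_*,\frac14)$, and define
\[
\Gamma(q)=q_n\cdot8s_{n+1}(1-2s_{n+1})\cdot\prod_{i=n-2}^n\frac{g(s_i)}\gamma.
\]
Each of the five factors is at most $1$, and $\Gamma\to1$ forces $\omega\to\hat\omega$. By Lemma~\ref{lem:prod}, replacing $\omega$ by $\hat\omega$ and keeping the other coordinates gives a profile $q'$. By \eqref{eq:s}, $U_k(q)=\Gamma(q)U_k(q')$ for $k\le n-4$. The top four revenues are at most $1$ at $q$. At $q'$ they are at least $E'_{n-2}/2$, which is an absolute constant. So for an absolute constant $C$,
\begin{equation}\label{eq:stab}
P(q)\le C\,\Gamma(q)^{n-4}P^*.
\end{equation}

By \eqref{eq:s} and \eqref{eq:build}, the top four qualities and prices are continuous functions of $\omega$ that do not depend on $n$. At $\hat\omega$ we have $E_{n+1}=\frac14$ and $E_{n-k}=\gamma^ks_*/(8\sqrt3)$ for $0\le k\le2$, and hence
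\[
q_{n-k}=\frac1{1+k\sqrt3/2},\qquad p_{n-k}=\frac{s_*^k\,q_{n-k}}4\qquad(0\le k\le3).
\]
These give $q_{n-1}\approx0.5359$, $q_{n-2}\approx0.366025$, $d_{n-2}\approx0.088099$, $c_{n-2}\approx20.392$, $4U_n\approx0.53868$ and $U_{n-2}\approx0.0007440$. Call a profile \emph{good} if
\begin{gather*}
q_n>0.96,\qquad q_{n-1}>0.5,\qquad 0.366<q_{n-2}<0.36603,\qquad 0.088<d_{n-2}<0.0882,\\
c_{n-2}<20.4,\qquad 0.538<4U_n<0.539,\qquad U_{n-2}<0.000745.
\end{gather*}
By continuity there is an absolute $\tau>0$ such that every profile with $\Gamma\ge e^{-2\tau}$ is good. By \eqref{eq:stab} there is then $n_0$ such that, for $n\ge n_0$,
\begin{equation}\label{eq:good}
P(q)\ge e^{-\tau n}P^*/200\quad\Longrightarrow\quad q\text{ is good}.
\end{equation}

\paragraph{Step 2: the start.} Fix $n\ge n_0$ and let
\[
q_i^0=i\eta\quad(i\le n-3),\qquad q_{n-2}^0=0.366,\qquad q_{n-1}^0=0.366+\eta,\qquad q_n^0=0.9.
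\]
Every follower's initial revenue is at most $\eta$, and $4U_n(q^0)=(d_n+p_{n-1})^2/d_n\to0.534$ as $\eta\to0$. A maximizer $\bar q$ of $P$ is good, so $N(\bar q)/P^*$ tends to a limit above $1-0.534/0.538>1/200$. Fix $\eta$ so small that
\[
4U_n(q^0)>0.533,\qquad U(\bar q)\ge U(q^0),\qquad N(\bar q)\ge P^*/200>n\eta.
\]
A maximizer $q^*$ as in property~1 has $P(q^*)\ge N(q^*)\ge P^*/200$, so it is good. Also $q_1^*\ge U_1(q^*)\ge P(q^*)>n\eta$. Hence $q^*>q^0$. This proves property~1 and shows that $N^*(1)\ge P^*/200$.

\paragraph{Step 3: an intermediate round.} Suppose that a $\frac1{200}$-gradual defection-free run has $N(q^T)>e^{-\tau n}N^*(1)$. By \eqref{eq:good}, $q^T$ is good. There is then $t<T$ with $q_n^t\in[0.955,0.96]$. Monotonicity of the run gives
\[
0.366\le q_{n-2}^t<0.36603,\qquad 0.533<4U_n(q^t)<0.539.
\]
At $q^t$, put $H=d_{n-1}+d_n\in[0.5889,0.594]$ and $u=d_{n-1}/H$. By \eqref{eq:rec},
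\begin{equation}\label{eq:top}
\frac1{p_{n-1}}=\frac3{d_n}+2c_{n-1},\qquad
\frac1{p_{n-2}}=\frac6{d_n}+\frac6{d_{n-1}}+c_{n-2}\Bigl(4+\frac{3d_{n-1}}{d_n}\Bigr).
\end{equation}
Since $c_{n-1}d_{n-1}\in[\frac32,2]$, the first formula gives $p_{n-1}/d_n\in[u/4,u/3]$. Thus
\[
H(1-u)(1+u/4)^2\le4U_n(q^t)\le H(1-u)(1+u/3)^2.
\]
Both bounds decrease in $u$. The left one exceeds $0.541$ at $u=1/7$, and the right one is below $0.532$ at $u=5/22$. Hence $1/7<u<5/22$, that is, $v:=d_n/d_{n-1}\in(3.4,6)$.

\paragraph{Step 4: firm $n-2$ loses revenue.} Let $q$ be the profile whose top three qualities come from $q^t$ and whose other qualities come from $q^T$. Passing from $q^t$ to $q$ raises only firms below $n-2$, so $U_{n-2}(q^t)\ge U_{n-2}(q)$ by Proposition~\ref{prop:mono}.

The profiles $q$ and $q^T$ have the same $c_{n-3}$. The gap $d_{n-2}$ is smaller in $q$ by an amount between $0$ and $0.00003$, and $c_{n-2}d_{n-2}=2-1/(2+c_{n-3}d_{n-2})$ increases in $d_{n-2}$. So at $q$,
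\[
c_{n-2}\le20.4\cdot\frac{0.088}{0.08797}<20.41,\qquad \frac1{d_{n-2}}>11.33.
\]
Using \eqref{eq:top} together with $6/H<10.19$ and $1/H>1.68$, we get at $q$
\[
\frac1{p_{n-2}}\le F(v):=102.02+10.19v+\frac{71.42}v,\qquad
\frac1{d_{n-2}}+\frac1{d_{n-1}}\ge13.01+1.68v.
\]
The function $13.01+1.68v-0.00075F(v)^2$ is concave, because $F$ is positive and convex. At $v=3.4$ we have $F<157.68$, and the function exceeds $18.72-18.65>0$. At $v=6$ we have $F<175.07$, and it exceeds $23.09-22.99>0$. It is therefore positive on $[3.4,6]$, and
\[
U_{n-2}(q^t)\ge U_{n-2}(q)>0.00075>U_{n-2}(q^T).
\]
This contradicts defection-freeness and proves property~2.
\end{proof}

\end{document}
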